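\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\lin}{\mathrm{lin}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Sharp Hessian Bounds and Global Convergence\\ for Weight Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight normalization (WeightNorm) makes a neural network depend on its hidden weight vectors only through their directions. For smooth WeightNorm networks of depth $L$ and width $m$ whose activation vanishes at the origin, Cisneros-Velarde et al.\ bounded the Hessian of the predictor by $\cO(L^3/\sqrt m)$. They deduced that gradient descent reduces the loss at any step where a restricted strong convexity condition holds. We strengthen both results. For the Hessian, we determine the worst-case spectral norm up to an absolute constant, jointly in all parameters of the problem. The factor $L^3$ becomes $1+L/m$, and for $\tanh$ it becomes $1+\sqrt L/m$; both orders are attained. For optimization, we prove linear convergence with no assumption on the iterates, from every initialization that beats the zero predictor by a margin. If the second derivative of the activation is Lipschitz, a width linear in the depth suffices. The loss tends to zero for linearly independent inputs, and comes within $\cO(\sqrt{L/m})$ of the optimum over norm-bounded output layers for arbitrary inputs.
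\end{abstract}

\section{Introduction}

Weight normalization (WeightNorm), due to \citet{SK16}, divides each hidden weight vector of a network by its Euclidean norm. It needs no batch statistics and is a standard tool for training deep models.

The theory of deep WeightNorm networks with smooth activations was initiated by \citet{CCKB24}. Their optimization analysis rests on a bound for the Hessian of the network, or \emph{predictor}. It is of order $L^5$ in general, and of order $L^3/\sqrt m$ if the activation $\phi$ satisfies $\phi(0)=0$. From it they obtain a one-step reduction of the empirical loss under gradient descent (GD). That result assumes restricted strong convexity (RSC) at the current iterate, and also that the output layer stays in a given ball. Its rate varies with the iterate and gives no bound on the number of steps. Two questions remain: how large can the Hessian really be, and can convergence be guaranteed from conditions on the initialization alone?

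Our first contribution (Section~\ref{sec:hess}) answers the first question. We give an upper bound, and a lower bound that matches it up to an absolute constant for every depth, width, weight norm, smoothness constant and value of $|\phi(0)|$. When $\phi(0)=0$, depth has no effect on the order of the Hessian until $L$ exceeds $m$, or $m^2$ for $\tanh$. The reason is that a normalized row can be perturbed only orthogonally to itself. A layer is therefore sensitive to its weights only if it loses part of the norm of the forward or the backward signal. These losses telescope, so all layers share a single budget.

Our second contribution (Section~\ref{sec:opt}) answers the second question for wide networks with $\phi(0)=0$. We prove a Polyak--\L{}ojasiewicz (PL) inequality for networks whose loss is below that of the zero predictor by a margin, and we prove that GD never leaves the region where it holds before reaching the stated accuracy. This gives a linear rate with a constant learning rate. The argument uses two symmetries of the model. It does not use the tangent kernel at initialization, and it does not keep any layer close to its initial value.

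\section{Related work}

\paragraph{WeightNorm.}
The closest work is \citet{CCKB24}, whose model we adopt. We know of no later improvement of their Hessian or training theorems. We do not revisit their generalization bound. Convergence with WeightNorm has been proved for least squares \citep{Wu20}, shallow ReLU networks \citep{DGM20} and diagonal linear networks \citep{CRW23}. The fact that GD never shortens a normalized weight vector goes back to \citet{SK16}.

\paragraph{Smoothness of Neural Networks.}
Without normalization, \citet{LZB20} and \citet{BCZB23} bound the Hessian near a random initialization. \citet{MK26} give global smoothness estimates and convergence to stationarity, with constants exponential in the depth. \citet{XLL26} obtain width-independent estimates in operator-norm geometries. The principle that a layer of unit Frobenius norm either contracts or is nearly of rank one was used for sample complexity by \citet{GRS18} and \citet{S23}. Lemma~\ref{lem:layer} is a version of this principle for derivatives with respect to normalized rows.

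\paragraph{Training Guarantees.}
Our condition on the initialization is the scalar-output form of the deficiency margin of \citet{ACGH19}. They treat deep linear networks on whitened data and also need approximately balanced layers. We allow nonlinear activations and unwhitened data, and need no balancedness. \citet{C22} proves convergence for unnormalized smooth networks on linearly independent inputs, from a special initialization and through a local criterion. Bounding a gradient from below with a test direction is a known device \citep[see][]{RSL22}, as is \L{}ojasiewicz's method of bounding the length of a trajectory by a gradient inequality.

\section{Problem setup: deep learning with WeightNorm}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{u}_n^2=\frac1n\sum_iu_i^2$ for $u\in\R^n$. The parameter is $\theta=(W^{(1)},\dots,W^{(L)},v)$, where $W^{(1)}\in\R^{m\times d}$, $W^{(l)}\in\R^{m\times m}$ for $l\ge2$, $v\in\R^m$, and $m,d\ge2$. The rows $W^{(l)}_i$ are nonzero. Let $A_l$ be the matrix with rows $u_{l,i}/\sqrt m$, where $u_{l,i}=W_i^{(l)}/\norm{W_i^{(l)}}$. The predictor is
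\begin{equation}\label{eq:net}
\alpha_0=x,\qquad z_l=A_l\alpha_{l-1},\qquad \alpha_l=\phi(z_l),\qquad f(\theta;x)=v^\top\alpha_L .
\end{equation}
Given data $(x_i,y_i)_{i\le n}$, the empirical loss is $\cL(\theta)=\frac1n\sum_i(f(\theta;x_i)-y_i)^2$.

\begin{defn}[\textbf{Minimum weight vector norm}]
$\omega(\theta)=\min_{l,i}\norm{W^{(l)}_i}$.
\end{defn}

The following two assumptions are in force throughout.

\begin{asmp}[\textbf{Activation function}]\label{as:act}
$\phi$ is $C^2$, with $|\phi'|\le1$ and $|\phi''|\le\beta$.
\end{asmp}

\begin{asmp}[\textbf{Input data}]
All inputs satisfy $\norm{x}\le1$.
\end{asmp}

Let $\gamma\in[0,\infty]$ be the Lipschitz constant of $\phi''$, which we allow to be infinite. Set
\[
S=\frac1{\sqrt m}+(L-1)|\phi(0)|,\qquad \Lambda=\min\big\{\beta L,\sqrt{2\gamma L}\big\}.
\]
For $\tanh$ one can take $\beta=1$ and $\gamma=2$. We denote by $R$ a bound on $\norm v$. In the notation of \citet{CCKB24}, $R=1+\rho_1$ and $\omega(\theta)=\norm{\bar W}_2$.

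\section{Sharp WeightNorm bounds on the predictor}\label{sec:hess}

The upper bounds of this section are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\begin{theo}[\textbf{Hessian bound for WeightNorm}]\label{th:hess}
If $\norm v\le R$ and $\omega(\theta)\ge\omega>0$, then
\[
\norm{\nabla^2_\theta f(\theta;x)}\le H(R,\omega):=\frac{2S}{\omega}+\frac{RS}{\omega^2}\Big(10+2\beta S+\frac{8\Lambda S}{\sqrt m}\Big).
\]
\end{theo}

\begin{corr}[\textbf{Hessian bound under $\phi(0)=0$}]\label{cor:hess}
If in addition $\phi(0)=0$, then
\[
\norm{\nabla^2_\theta f(\theta;x)}\le\frac{2}{\sqrt m\,\omega}+\frac{R}{\sqrt m\,\omega^2}\Big(10+\frac{2\beta}{\sqrt m}+\frac{8\Lambda}{m}\Big).
\]
\end{corr}

\begin{theo}[\textbf{Matching lower bounds}]\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $m,d\ge2$, $L\ge1$ and $R,\omega>0$. In each case below there are a unit vector $x$ and a parameter $\theta$, with $\norm v=R$ and all rows of norm $\omega$, for which the stated inequality holds.
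\begin{enumerate}
\item[(a)] For any $\beta>0$ and $c\ge0$, and a suitable $C^\infty$ activation satisfying Assumption~\ref{as:act} and $\phi(0)=c$,
\[
\norm{\nabla^2_\theta f(\theta;x)}\ge c_0\Big[\frac S\omega+\frac{RS}{\omega^2}\Big(1+\beta S+\frac{\beta LS}{\sqrt m}\Big)\Big].
\]
\item[(b)] For $\phi=\tanh$,
\[
\norm{\nabla^2_\theta f(\theta;x)}\ge c_0\Big[\frac1{\sqrt m\,\omega}+\frac{R}{\sqrt m\,\omega^2}\Big(1+\frac{\sqrt L}{m}\Big)\Big].
\]
\end{enumerate}
\end{theo}

\begin{remark}[\textbf{Comparison to the previous bound}]
The bound of \citet{CCKB24} is
\[
\cO\left(\frac{RL^3\big(m^{-1/2}+L^2\max\{|\phi(0)|,|\phi(0)|^2\}\big)}{\min\{\omega,\omega^2\}}\right),
\]
for $R\ge1$ and fixed $\beta$. Theorem~\ref{th:hess} always gains a factor of order at least $L^2$. It gains the entire factor $L^3$ if $\phi(0)=0$ and $L\le m$. By Theorem~\ref{th:lower}, only the absolute constant can still be improved, whether over the class in Assumption~\ref{as:act} or for $\tanh$ alone. Appendix~\ref{app:table} tabulates the comparison. \qed
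\end{remark}

\begin{lemm}[\textbf{Predictor gradient and input curvature}]\label{lem:grad}
If $\norm v\le R$ and $\omega(\theta)\ge\omega$, then the gradient with respect to all hidden weights satisfies $\norm{\nabla_Wf}\le2RS/\omega$. Moreover,
\[
\norm{\nabla_\theta f}^2\le G(R,\omega)^2:=\big(1+L|\phi(0)|\sqrt m\big)^2+\frac{4R^2S^2}{\omega^2},
\qquad
\norm{\nabla_x^2f}\le\frac{R\Lambda}{\sqrt m}.
\]
\end{lemm}

In particular, when $\phi(0)=0$ the gradient bound does not depend on $L$.

\section{Optimization guarantees for WeightNorm}\label{sec:opt}

We now study GD on all layers, $\theta_{t+1}=\theta_t-\eta\nabla\cL(\theta_t)$. Two lemmas precede the convergence theorem, one on descent and one on gradient dominance. Proofs are in Appendix~\ref{app:opt}. Define
\[
B(R,\omega,\ell)=2G(R+\ell,\omega)^2+2\ell H(R+\ell,\omega).
\]

\begin{lemm}[\textbf{Descent for WeightNorm}]\label{lem:descent}
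Suppose $\norm v\le R$, $\omega(\theta)\ge\omega$, $\cL(\theta)\le\ell^2$ and $0<\eta\le1/B(R,\omega,\ell)$. Then $\theta'=\theta-\eta\nabla\cL(\theta)$ satisfies $\omega(\theta')\ge\omega$ and
\[
\cL(\theta')\le\cL(\theta)-\tfrac\eta2\norm{\nabla\cL(\theta)}^2 .
\]
\end{lemm}

\begin{remark}[\textbf{Comparison to the RSC guarantee}]
For any reference value $\cL^*\ge0$, one such step gives
\[
\cL(\theta')-\cL^*\le\Big(1-\eta\,\frac{\norm{\nabla\cL(\theta)}^2}{2\cL(\theta)}\Big)(\cL(\theta)-\cL^*).
\]
The RSC parameter of \citet{CCKB24} is at most $\norm{\nabla\cL}^2/(2\cL)$. Thus a one-step guarantee of their form holds without RSC, and with the smoothness constant supplied by Theorem~\ref{th:hess}. What remains is to bound the gradient from below, and the output layer from above, along the trajectory. \qed
\end{remark}

Let $X\in\R^{n\times d}$ have rows $x_i$, and let $\Pi$ be the orthogonal projection onto its column space. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest \emph{nonzero} eigenvalues of $X^\top X/n$. Put
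\[
K=\sqrt{\lambda_+/\lambda_-},\qquad Y=\norm{\Pi y}_n,\qquad \cL_{\lin}=\norm y_n^2-Y^2,\qquad \cE(\theta)=\cL(\theta)-\cL_{\lin}.
\]
Here $\cL_{\lin}$ is the loss of least squares. Finally, let $Q(\theta)=\max\{\norm v,\norm{W^{(1)}}_F\}$.

\begin{asmp}[\textbf{Centered activation and labels}]\label{as:opt}
$\phi(0)=0$, $\norm y_n\le1$ and $Y>0$.
\end{asmp}

\begin{defn}[\textbf{Margin}]
A parameter $\theta$ has margin $\tau\in(0,1)$ if $\cL(\theta)\le\norm y_n^2-\tau Y^2$. Equivalently, $\cE(\theta)\le(1-\tau)Y^2$.
\end{defn}

Given $R$ and $\tau$, the width requirement is
\begin{equation}\label{eq:width}
\varepsilon:=\frac{R\Lambda}{\sqrt m}\le\Big(\frac{\tau Y}{60K^2}\Big)^2 .
\end{equation}
We set $\varepsilon_*=0$ if $x_1,\dots,x_n$ are linearly independent, and $\varepsilon_*=\varepsilon$ otherwise.

\begin{lemm}[\textbf{PL inequality for WeightNorm}]\label{lem:PL}
Under Assumption~\ref{as:opt} and \eqref{eq:width}, every $\theta$ with margin $\tau$, $Q(\theta)\le R$ and $\cE(\theta)>2\varepsilon_*$ satisfies
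\[
\norm{\nabla\cL(\theta)}^2\ge\frac{\tau^2Y^2}{16K^2R^2}\,\cE(\theta).
\]
\end{lemm}

\begin{theo}[\textbf{Global convergence for WeightNorm}]\label{th:gd}
Under Assumption~\ref{as:opt}, let $\theta_0$ be any parameter with margin $\tau$. Take any
\[
R\ge\max\{1,Q(\theta_0)\}\,(2K/\tau)^{32},
\]
and suppose that \eqref{eq:width} holds. Run GD with a constant learning rate $0<\eta\le1/B(R,\omega(\theta_0),1)$, and put
\[
q=1-\frac{\eta\,\tau^2Y^2}{32K^2R^2},\qquad \cL^*=\inf\{\cL(\theta):\norm v\le R\}.
\]
\begin{enumerate}
\item[(a)] If the inputs are linearly independent, then $\cL(\theta_t)\le q^t\cL(\theta_0)$ for all $t$.
\item[(b)] For arbitrary inputs, $\min_{s\le t}\cL(\theta_s)-\cL^*\le q^t+3R\Lambda/\sqrt m$ for all $t$.
\end{enumerate}
In (b), the loss decreases at every step until the first time $T$ with $\cE(\theta_T)\le2\varepsilon_*$, and GD may be stopped there.
\end{theo}

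The hypotheses can be met on every data set satisfying Assumption~\ref{as:opt}.

\begin{corr}[\textbf{Width linear in the depth}]\label{cor:gd}
Under Assumption~\ref{as:opt}, suppose $\phi'(0)=1$ and $\gamma<\infty$, as for $\tanh$. There is a number $C$, polynomial in $\beta$, $\gamma$, $1/\lambda_-$ and $1/Y$, such that the following holds for all $L$ and all $m\ge CL$. From an explicit initialization with $\norm{v_0}=1$, GD satisfies (a) and (b) with $q\le1-1/(C\sqrt m)$ and $3R\Lambda/\sqrt m\le C\sqrt{L/m}$.
\end{corr}

\begin{remark}[\textbf{About the margin}]\label{rem:margin}
The margin cannot be omitted: for $L\ge3$ there are stationary points with $f\equiv0$ (Appendix~\ref{app:init}). Apart from the margin, the directions of the hidden weights are arbitrary. We do not analyze how long GD takes to acquire a margin from an isotropic random initialization. \qed
\end{remark}

\begin{remark}[\textbf{About the constants and the scaling}]
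The factor $(2K/\tau)^{32}$ is not optimized. It is used only to prove that $Q(\theta_t)\le R$. If this bound is assumed instead, the conclusions hold for any $R\ge1$ satisfying \eqref{eq:width}. Rescaling the rows of $W^{(1)}$ does not change the predictor, so one can always arrange $\norm{W^{(1)}}_F=1$ at initialization; this affects the learning rate through $\omega(\theta_0)$. Finally, Lemma~\ref{lem:grad} shows that wide networks of the form \eqref{eq:net} with bounded $\norm v$ are nearly linear in the \emph{input}, although the loss is nonconvex in $\theta$. Our proof uses this feature of the fixed $1/\sqrt m$ scaling, and does not cover trainable gains. \qed
\end{remark}

\section{Conclusion}

We determined the worst-case Hessian norm of smooth WeightNorm networks up to an absolute constant. For wide networks with centered activations, we also replaced the conditional one-step training guarantee by a convergence theorem whose hypotheses concern only the data, the architecture and the initialization. The initial phase of training from isotropic weights, and the model with trainable gains, remain open.

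\appendix

\section{Spectral norm of the Hessian for WeightNorm}\label{app:upper}

We prove Theorem~\ref{th:hess} and Lemma~\ref{lem:grad}. Put $P_{l,i}=I-u_{l,i}u_{l,i}^\top$, and define the backward vectors by
\[
b_L=v,\qquad g_l=\phi'(z_l)\odot b_l,\qquad b_{l-1}=A_l^\top g_l .
\]
Since $\norm{A_l}\le\norm{A_l}_F=1$, we have $\norm{b_{l-1}}\le\norm{g_l}\le\norm{b_l}\le R$.

\subsection{An inequality for one layer}

\begin{lemm}\label{lem:layer}
Let $A$ have rows $u_1/\sqrt m,\dots,u_m/\sqrt m$, where the $u_i$ are unit vectors, and let $P_i=I-u_iu_i^\top$. For all vectors $a$ and $g$,
\begin{align}
\sum_i\norm{P_ia}^2&=m\big(\norm a^2-\norm{Aa}^2\big),\label{eq:proj}\\
\Big(\sum_ig_i^2\norm{P_ia}^2\Big)^{1/2}&\le\norm g\sqrt{\norm a^2-\norm{Aa}^2}+\norm a\sqrt{\norm g^2-\norm{A^\top g}^2}.\label{eq:layer}
\end{align}
\end{lemm}
\begin{proof}
The identity follows by summing $\norm{P_ia}^2=\norm a^2-m(Aa)_i^2$. Write $|g_i|=\bar g+h_i$, where $\bar g=\norm g_1/m$. The triangle inequality gives $\norm{A^\top g}\le\sqrt m\,\bar g$, and Cauchy--Schwarz gives $\sqrt m\,\bar g\le\norm g$. Hence
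\[
\norm h^2=\norm g^2-m\bar g^2\le\norm g^2-\norm{A^\top g}^2.
\]
The left side of \eqref{eq:layer} is at most $\bar g\,(\sum_i\norm{P_ia}^2)^{1/2}+\norm a\norm h$. Now apply \eqref{eq:proj}.
\end{proof}

\subsection{Total loss of norm across layers}

We use the classical Landau--Glaeser inequality: if $h\ge0$ on $\R$ and $h'$ is $M$-Lipschitz, then
\begin{equation}\label{eq:glaeser}
h'(t)^2\le2Mh(t).
\end{equation}
It holds because the quadratic $h(t)+sh'(t)+Ms^2/2\ge h(t+s)$ is nonnegative for all $s$. Define
\[
\delta_l^2=\norm{\alpha_{l-1}}^2-\norm{z_l}^2,\qquad
\tilde\delta_l^2=\norm{g_l}^2-\norm{b_{l-1}}^2,\qquad
\Gamma=\sum_{l,i}|b_{l,i}\phi''(z_{l,i})| .
\]

\begin{lemm}\label{lem:budget}
We have $\norm{\alpha_l}\le\varrho_l:=1+l|\phi(0)|\sqrt m$. In particular, $\norm{\alpha_{l-1}}\le\sqrt mS$ for $l\le L$. Moreover,
\[
\sum_{l=1}^L\delta_l^2\le mS^2,\qquad\sum_{l=1}^L\tilde\delta_l^2\le R^2,\qquad\Gamma\le\sqrt m\,R\Lambda .
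\]
\end{lemm}
\begin{proof}
The inequalities $\norm{z_l}\le\norm{\alpha_{l-1}}$ and $\norm{\alpha_l}\le\norm{z_l}+|\phi(0)|\sqrt m$ give the first claim. They also give $\norm{\alpha_l}^2-\norm{z_l}^2\le\varrho_l^2-\varrho_{l-1}^2$. Therefore
\[
\sum_{l=1}^L\delta_l^2\le1+\sum_{l=1}^{L-1}\big(\norm{\alpha_l}^2-\norm{z_l}^2\big)\le\varrho_{L-1}^2=mS^2 .
\]
In the backward direction,
\begin{equation}\label{eq:back}
\sum_l\tilde\delta_l^2+\sum_{l,i}b_{l,i}^2\big(1-\phi'(z_{l,i})^2\big)=\norm{b_L}^2-\norm{b_0}^2\le R^2,
\end{equation}
and every term on the left is nonnegative.

Clearly $\Gamma\le\beta\sum_l\norm{b_l}_1\le\beta L\sqrt mR$. If $\gamma<\infty$, apply \eqref{eq:glaeser} to $1\pm\phi'$ to get $(\phi'')^2\le2\gamma(1-|\phi'|)\le2\gamma(1-(\phi')^2)$. Cauchy--Schwarz over the $mL$ neurons and \eqref{eq:back} then give $\Gamma\le\sqrt{2\gamma mL}\,R$.
\end{proof}

\subsection{First derivatives}

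The chain rule gives
\begin{equation}\label{eq:rowgrad}
\nabla_{W_i^{(l)}}f=\frac{g_{l,i}\,P_{l,i}\alpha_{l-1}}{\sqrt m\,\norm{W_i^{(l)}}}.
\end{equation}
By Lemmas~\ref{lem:layer} and~\ref{lem:budget} and the triangle inequality in $\R^L$,
\begin{equation}\label{eq:hidden}
\norm{\nabla_Wf}\le\frac1{\sqrt m\,\omega}\Big(\sum_l\big(R\delta_l+\sqrt mS\tilde\delta_l\big)^2\Big)^{1/2}\le\frac{2RS}{\omega}.
\end{equation}
Since $\nabla_vf=\alpha_L$, this proves the gradient bounds of Lemma~\ref{lem:grad}.

Fix a unit direction $(\Delta_1,\dots,\Delta_L,\dot v)$ in parameter space. Dots denote derivatives along the straight line through $\theta$ in that direction. Apply \eqref{eq:hidden} to the first $l$ layers, with an arbitrary unit vector as output layer. This yields
\[
\norm{\dot\alpha_l}\le N:=2S/\omega\qquad(l\le L).
\]
Write $\dot z_l=p_l+q_l$, where $p_l=A_l\dot\alpha_{l-1}$ and $q_l=\dot A_l\alpha_{l-1}$. Then $\norm{p_l}\le N$ and $|p_{l,i}|\le N/\sqrt m$. Since $\dot u_{l,i}=P_{l,i}\Delta_{l,i}/\norm{W_i^{(l)}}$, identity \eqref{eq:proj} gives
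\[
\norm{q_l}\le\frac{\norm{\Delta_l}_F}{\omega}\max_i\frac{\norm{P_{l,i}\alpha_{l-1}}}{\sqrt m}\le\frac{\norm{\Delta_l}_F}{\omega}\min\{S,\delta_l\}.
\]
Using $\sum_l\norm{\Delta_l}_F^2\le1$, Cauchy--Schwarz and Lemma~\ref{lem:budget}, we obtain
\begin{equation}\label{eq:q}
\sum_l\norm{q_l}^2\le S^2/\omega^2,\qquad\sum_l\norm{q_l}\le\sqrt mS/\omega=\sqrt mN/2 .
\end{equation}

\subsection{Finishing the proof of Theorem~\ref{th:hess}}

Differentiate \eqref{eq:net} twice and pair the result with $b_l$:
\[
b_l^\top\ddot\alpha_l-b_{l-1}^\top\ddot\alpha_{l-1}=g_l^\top\ddot A_l\alpha_{l-1}+2g_l^\top\dot A_l\dot\alpha_{l-1}+\sum_ib_{l,i}\phi''(z_{l,i})\dot z_{l,i}^2 .
\]
Summing over $l$ and using $\ddot\alpha_0=0$,
\begin{equation}\label{eq:second}
\ddot f=2\dot v^\top\dot\alpha_L
+\underbrace{\sum_lg_l^\top\ddot A_l\alpha_{l-1}}_{I_1}
+2\underbrace{\sum_lg_l^\top\dot A_l\dot\alpha_{l-1}}_{I_2}
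+\underbrace{\sum_{l,i}b_{l,i}\phi''(z_{l,i})\dot z_{l,i}^2}_{I_3}.
\end{equation}
The first term is at most $2\norm{\dot v}\norm\Delta N\le N$ in absolute value, where $\norm\Delta^2=\sum_l\norm{\Delta_l}_F^2=1-\norm{\dot v}^2$.

\emph{The term $I_1$.} For one row $w$ with velocity $\Delta$, direction $u$ and projection $P$,
\[
\ddot u=-\frac{2(u^\top\Delta)P\Delta+\norm{P\Delta}^2u}{\norm w^2},
\qquad\text{so}\qquad\norm{\ddot u}\le\frac{2\norm\Delta^2}{\omega^2}.
\]
Since $|g_{l,i}|\le R$ and $\norm{\alpha_{l-1}}\le\sqrt mS$, summing over all rows gives $|I_1|\le2RS/\omega^2$.

\emph{The term $I_2$.} Let $\hat\delta_l^2=\norm{\dot\alpha_{l-1}}^2-\norm{p_l}^2$. We have $\dot\alpha_0=0$ and $\norm{\dot\alpha_l}\le\norm{p_l}+\norm{q_l}$. Hence, by \eqref{eq:q},
\[
\sum_l\hat\delta_l^2\le\sum_l\big(\norm{\dot\alpha_l}^2-\norm{p_l}^2\big)\le2N\sum_l\norm{q_l}\le\sqrt mN^2 .
\]
Apply Cauchy--Schwarz over $(l,i)$, and then \eqref{eq:layer} with $a=\dot\alpha_{l-1}$:
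\[
|I_2|\le\frac1{\sqrt m\,\omega}\Big(\sum_{l,i}g_{l,i}^2\norm{P_{l,i}\dot\alpha_{l-1}}^2\Big)^{1/2}
\le\frac1{\sqrt m\,\omega}\Big(\sum_l(R\hat\delta_l+N\tilde\delta_l)^2\Big)^{1/2}
\le\frac{RN(m^{1/4}+1)}{\sqrt m\,\omega}\le\frac{4RS}{\omega^2}.
\]

\emph{The term $I_3$.} From $\dot z_{l,i}^2\le2p_{l,i}^2+2q_{l,i}^2$, Lemma~\ref{lem:budget} and \eqref{eq:q},
\[
|I_3|\le\frac{2\Gamma N^2}{m}+2\beta R\sum_l\norm{q_l}^2\le\frac{8R\Lambda S^2}{\sqrt m\,\omega^2}+\frac{2\beta RS^2}{\omega^2}.
\]
Adding the four estimates gives $|\ddot f|\le H(R,\omega)$. The Hessian is symmetric, so Theorem~\ref{th:hess} follows.

If instead $\theta$ is fixed and $x$ moves along a line at unit speed, then only $I_3$ remains in \eqref{eq:second}. In that case $\norm{\dot\alpha_l}\le1$ and $\dot z_{l,i}^2\le1/m$. Thus $\norm{\nabla_x^2f}\le\Gamma/m\le R\Lambda/\sqrt m$, which completes the proof of Lemma~\ref{lem:grad}. \qed

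\section{Lower bounds on the Hessian for WeightNorm}\label{app:lower}

We prove Theorem~\ref{th:lower}. Each bound is a sum of at most four terms, so it suffices to attain each term separately up to an absolute constant. The Hessian norm dominates every pure or mixed second derivative in unit directions.

Take $x=\be_1$. Let $n_1=\be_1$ and $n_l=\one/\sqrt m$ for $l\ge2$, and let $n_l^\perp$ be a unit vector orthogonal to $n_l$. Call a row of layer $l$ \emph{aligned} if it equals $\omega n_l$. All rows are aligned unless stated otherwise. In an aligned layer $l\ge2$, every pre-activation equals the mean of the entries of $\alpha_{l-1}$.

\subsection{General activations}

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=\chi'(0)=0$, $|\chi''|\le1$ and $\chi_0:=\chi''(0)>0$. Then $|\chi'|\le1$. For $s\in(0,1)$ put $\psi(t)=c+st$, $\sigma_1=1/\sqrt m$ and $\sigma_{k+1}=\psi(\sigma_k)$. Let $\mathcal T$ be the finite set consisting of $\sigma_1,\dots,\sigma_L$ and the iterates $0,\psi(0),\dots,\psi^{\circ L}(0)$. Define
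\[
\phi(t)=\psi(t)+\beta h^2\sum_{t_0\in\mathcal T}\chi\big((t-t_0)/h\big),
\]
where $h>0$ is so small that the supports are disjoint, each contains no other point of $\mathcal T$, and $\beta h\le1-s$. Then $\phi$ satisfies Assumption~\ref{as:act} and $\phi(0)=c$. On $\mathcal T$ we have $\phi=\psi$, $\phi'=s$ and $\phi''=\chi_0\beta$.

If the layers below $k$ are aligned, a row of layer $k$ with direction $u$ has pre-activation $\sigma_ku^\top n_k$. We use three networks.
\begin{enumerate}
\item Let $v=R\be_1$, and move the first row of layer $L$ along $\omega n_L+tn_L^\perp$. Its pre-activation is $\sigma_L\omega/\sqrt{\omega^2+t^2}$. Hence $|\ddot f|=sR\sigma_L/\omega^2$ at $t=0$.
\item Let $v=R\be_1$, and move that row along $\omega n_L^\perp+tn_L$. Its pre-activation is $\sigma_Lt/\omega+\cO(t^3)$. Hence $\ddot f=\chi_0\beta R\sigma_L^2/\omega^2$, and the mixed derivative in $t$ and $v_1$ is $s\sigma_L/\omega$.
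\item Let $v=R\one/\sqrt m$, $k=\lfloor L/2\rfloor+1$ and $j=L-k+1\ge L/2$. Move every row of layer $k$ along $\omega n_k^\perp+tn_k/\sqrt m$, which has total speed one. Then $f=R\sqrt m\,\phi^{\circ j}\big(\sigma_kt/(\sqrt m\,\omega)+\cO(t^3)\big)$, so
\[
\ddot f=\frac{\chi_0\beta R\sigma_k^2}{\sqrt m\,\omega^2}\sum_{i=0}^{j-1}s^{2i}s^{j-1-i}.
\]
\end{enumerate}
As $s\uparrow1$, $\sigma_L$ tends to $S$, $\sigma_k$ tends to a limit at least $S/2$, and the last sum tends to $j$. Taking $s$ close to one proves (a).

\subsection{The hyperbolic tangent}

Let all rows of layer $1$ equal $\omega\be_2$. If $L=1$, take $v=R\be_1$. Otherwise let all rows of layer $2$ equal $\omega\be_1$, and take $v=R\one/\sqrt m$. Move the first row of layer $1$ with velocity $(\be_1+\be_2)/\sqrt2$. Since $\tanh z=z+\cO(z^3)$,
\[
f=\frac R{\sqrt m}\Big(\frac t{\sqrt2\,\omega}-\frac{t^2}{2\omega^2}\Big)+\cO(t^3).
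\]
So $|\ddot f|=R/(\sqrt m\,\omega^2)$, and the mixed derivative in $t$ and the direction $v/R$ is $1/(\sqrt{2m}\,\omega)$.

For the last term, take $v=R\one/\sqrt m$, align layers $2,\dots,L$, and let all rows of layer $1$ equal $\omega(\sin a\,\be_1+\cos a\,\be_2)$. Then
\[
f=F(a):=R\sqrt m\,\tanh^{\circ L}\big(\sin a/\sqrt m\big).
\]
Moving all these rows tangentially, at total speed one, changes $a$ to $a+\arctan(t/(\sqrt m\,\omega))$. Hence $\ddot f=F''(a)/(m\omega^2)$.

Comparing power series gives $\sinh z/z\le e^{z^2/6}$. Therefore $\coth^2z=1+\sinh^{-2}z\ge z^{-2}+2/3$. Iterating this inequality gives $|\tanh^{\circ L}|\le\sqrt{3/(2L)}$, and so $|F|\le M:=R\sqrt{3m/(2L)}$. Since $F(0)=0$ and $F'(0)=R$, inequality \eqref{eq:glaeser} applied to $F+M$ gives
\[
\max_a|F''(a)|\ge\frac{R^2}{2M}=R\sqrt{\frac L{6m}}.
\]
At a maximizing $a$ we have $|\ddot f|\ge R\sqrt L/(\sqrt6\,m^{3/2}\omega^2)$. This proves (b). \qed

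\section{Training guarantees for WeightNorm}\label{app:opt}

\subsection{Proof of Lemma~\ref{lem:descent}}

Write $G$ and $H$ for their values at $(R+\ell,\omega)$, and let $\zeta=-\eta\nabla\cL(\theta)$. Since $G\ge1$, we have $\norm\zeta\le2\eta\ell G\le\ell$. By \eqref{eq:rowgrad}, each row of $\zeta$ is orthogonal to the corresponding row of $\theta$. Thus, on the whole segment from $\theta$ to $\theta'$, the rows have norm at least $\omega$ and $\norm v\le R+\ell$.

The increment $d_i=f(\theta';x_i)-f(\theta;x_i)$ therefore satisfies $|d_i|\le G\norm\zeta$ and $|d_i-\nabla_\theta f(\theta;x_i)^\top\zeta|\le H\norm\zeta^2/2$. Expanding the squares in the loss,
\[
\cL(\theta')\le\cL(\theta)+\nabla\cL(\theta)^\top\zeta+(\ell H+G^2)\norm\zeta^2\le\cL(\theta)-\tfrac\eta2\norm{\nabla\cL(\theta)}^2 .\tag*{\qed}
\]

\subsection{An inequality for least squares}

Choose left singular vectors of $X$ that form a $\norm\cdot_n$-orthonormal basis of its column space. Let $\lambda_k$ be the corresponding eigenvalues of $X^\top X/n$, and let $\bar y_k$ be the coordinates of $\Pi y$. The optimal value of ridge regression for the labels $\Pi y$ is
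\[
V(\mu)=\sum_k\bar y_k^2\,\frac{\mu}{\lambda_k+\mu}.
\]
This is an increasing bijection from $(0,\infty)$ to $(0,Y^2)$. Define $\Phi>0$ on $(0,Y^2)$ by $\Phi(V(\mu))=\mu V'(\mu)$. Termwise, $-2V'\le\mu V''\le0$. Hence $\Phi'=1+\mu V''/V'$ lies in $[-1,1]$, and $\Phi$ is $1$-Lipschitz.

\begin{lemm}\label{lem:ls}
For $\bff\in\R^n$ put $\br=\bff-y$, $E=\norm{\Pi\br}_n^2$ and $J=\norm{X^+\bff}\,\norm{X^\top\br/n}$, where $X^+$ is the pseudoinverse. If $0<E<Y^2$, then
\[
J\ge(Y-\sqrt E)\sqrt E/K\qquad\text{and}\qquad J\ge\Phi(E)/6 .
\]
\end{lemm}
\begin{proof}
Let $f_k$ and $r_k=f_k-\bar y_k$ be the coordinates of $\Pi\bff$ and $\Pi\br$. Then
\[
\norm{X^+\bff}^2=\sum_kf_k^2/\lambda_k,\qquad\norm{X^\top\br/n}^2=\sum_k\lambda_kr_k^2 .
\]
The first bound follows from $\norm{\Pi\bff}_n\ge Y-\sqrt E$. It also shows that $J>0$.

Put $\mu=\norm{X^\top\br/n}/\norm{X^+\bff}$ and $t_k=\lambda_k/\mu$, so that $\sum_kf_k^2/t_k=\sum_kt_kr_k^2=J$. By Cauchy--Schwarz, $\bar y_k^2\le(t_k+1/t_k)(f_k^2/t_k+t_kr_k^2)$. Consequently
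\[
\Phi(V(\mu))=\sum_k\frac{\bar y_k^2t_k}{(1+t_k)^2}\le\sum_k\frac{\bar y_k^2t_k}{1+t_k^2}\le2J .
\]
Also,
\[
|V(\mu)-E|=\Big|\sum_k\frac{f_k^2-2f_kr_k-t_kr_k^2}{1+t_k}\Big|\le\sum_k\Big(\frac{f_k^2}{t_k}+2|f_kr_k|+t_kr_k^2\Big)\le4J .
\]
Since $\Phi$ is $1$-Lipschitz, $\Phi(E)\le6J$.
\end{proof}

Put $\nu=\tau Y/K$ and $\Psi(E)=\max\{\Phi(E),\nu\sqrt E\}$. We need two properties of $\Psi$:
\begin{equation}\label{eq:Psi}
\Psi(E)\le\Psi(E')+E'-E\quad(E\le E'),\qquad
\int_0^{(1-\tau)Y^2}\frac{dE}{\Psi(E)}\le2+\log\frac{K^4}{\tau^3}.
\end{equation}
The first holds because $\Phi$ is $1$-Lipschitz and $\nu\sqrt E$ is increasing. For the second, the range $E\le\nu^2$ contributes at most $2$. If the remaining range is nonempty, it contributes at most $\int dE/\Phi(E)=\log(\mu_0/\mu_1)$, where $V(\mu_1)=\nu^2$ and $V(\mu_0)=(1-\tau)Y^2$. The bounds $V(\mu)\le Y^2\mu/\lambda_-$ and $Y^2-V(\mu)\le Y^2\lambda_+/\mu$ give $\mu_1\ge\lambda_-\tau^2/K^2$ and $\mu_0\le\lambda_+/\tau$. This proves \eqref{eq:Psi}.

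\subsection{Proof of Lemma~\ref{lem:PL}}

Under the hypotheses of the lemma we prove the stronger inequality
\begin{equation}\label{eq:KL}
Q(\theta)\,\norm{\nabla\cL(\theta)}\ge\tfrac14\Psi(\cE(\theta)).
\end{equation}
Let $\bff=(f(\theta;x_i))_{i\le n}$, define $\br$, $E$ and $J$ as in Lemma~\ref{lem:ls}, and put $\xi=X^\top\br/n$.

\emph{Step 1: linearization in the input.} Let $\vartheta=\nabla_xf(\theta;0)$. Since $f(\theta;0)=0$, Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:nearlin}
\norm{\nabla_xf(\theta;x_i)-\vartheta}\le\varepsilon,\qquad|f(\theta;x_i)-\vartheta^\top x_i|\le\varepsilon/2 .
\end{equation}
We have $\cE-E=\norm{(I-\Pi)\br}_n^2-\norm{(I-\Pi)y}_n^2$. Both norms are at most one. They differ by at most $\norm{(I-\Pi)\bff}_n\le\varepsilon/2$, and both vanish if the inputs are linearly independent. Hence
\begin{equation}\label{eq:EE}
|\cE-E|\le\varepsilon_* .
\end{equation}
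This step uses only $\norm v\le R$ and $\cL(\theta)\le1$.

\emph{Step 2: a test direction.} We claim that
\begin{equation}\label{eq:test}
Q(\theta)\norm{\nabla\cL}\ge2\norm\vartheta\norm\xi-3\varepsilon\sqrt{\cL}.
\end{equation}
We may assume that $\vartheta$ and $\xi$ are nonzero. Let $\hat\vartheta$ and $\hat\xi$ be their directions, and put
\[
s=\hat\vartheta^\top\hat\xi,\qquad\Omega=\hat\vartheta\hat\xi^\top-\hat\xi\hat\vartheta^\top .
\]
Then $\Omega$ is skew-symmetric, $\norm\Omega^2=1-s^2$, and $s\vartheta+\Omega^\top\vartheta=\norm\vartheta\hat\xi$.

Replace $W^{(1)}$ by $W^{(1)}e^{t\Omega}$ and $v$ by $e^{ts}v$. Row norms are preserved, so the predictor becomes $e^{ts}f(\theta;e^{t\Omega}x)$. The velocity $\zeta$ of this curve at $t=0$ satisfies
\[
\norm\zeta^2\le(1-s^2)\norm{W^{(1)}}_F^2+s^2\norm v^2\le Q(\theta)^2 .
\]
By \eqref{eq:nearlin}, the number
\[
\nabla_\theta f(\theta;x_i)^\top\zeta=sf(\theta;x_i)+\nabla_xf(\theta;x_i)^\top\Omega x_i
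\]
is within $3\varepsilon/2$ of $\norm\vartheta\,\hat\xi^\top x_i$. Multiplying by $2\br_i/n$ and summing gives $\nabla\cL^\top\zeta\ge2\norm\vartheta\norm\xi-3\varepsilon\sqrt\cL$. This proves \eqref{eq:test}.

\emph{Step 3: conclusion.} By \eqref{eq:nearlin}, $\norm{X^+\bff}\le\norm\vartheta+\varepsilon/(2\sqrt{\lambda_-})$. Also $\norm\xi\le\sqrt{\lambda_+\cL}$. Thus \eqref{eq:test} implies
\[
Q(\theta)\norm{\nabla\cL}\ge2J-4K\varepsilon\sqrt\cL .
\]
Condition \eqref{eq:width} gives $\varepsilon\le\tau Y^2/2$. By \eqref{eq:EE}, the margin and $\cE>2\varepsilon_*$, we have $\cE/2\le E\le(1-\tau/2)Y^2$. In particular, $Y-\sqrt E\ge\tau Y/4$. Lemma~\ref{lem:ls} now gives both $6J\ge\nu\sqrt\cE$ and $6J\ge\Phi(\cE)-\varepsilon_*$. Hence $6J\ge\Psi(\cE)-\varepsilon_*$.

Both $\varepsilon_*$ and $\varepsilon\sqrt\cL$ are at most $\sqrt{\varepsilon\cE}$. For linearly independent inputs, this follows from $\cL=\cE$ and $\varepsilon\le1$. Otherwise it follows from $\cL\le1$ and $\varepsilon\le\cE$. Finally, \eqref{eq:width} says that $5K\sqrt\varepsilon\le\nu/12$. Therefore
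\[
Q(\theta)\norm{\nabla\cL}\ge\tfrac13\Psi(\cE)-5K\sqrt{\varepsilon\cE}\ge\tfrac13\Psi(\cE)-\tfrac1{12}\nu\sqrt\cE\ge\tfrac14\Psi(\cE).
\]
This is \eqref{eq:KL}. The lemma follows from $\Psi(\cE)\ge\nu\sqrt\cE$ and $Q(\theta)\le R$. \qed

\subsection{Proof of Theorem~\ref{th:gd}}

Write $\cE_t=\cE(\theta_t)$ and $Q_t=Q(\theta_t)$. Let $T\le\infty$ be the first time with $\cE_T\le2\varepsilon_*$. We show by induction that $Q_t\le R$ for all $t<T$. This holds at $t=0$.

Suppose it holds up to time $t$, and that $t+1<T$. Applying Lemma~\ref{lem:descent} successively, with $\ell=1$, shows that for all $s\le t$ the margin and the lower bound on row norms persist, and that
\begin{equation}\label{eq:step}
\eta\norm{\nabla\cL(\theta_s)}^2\le2(\cE_s-\cE_{s+1}).
\end{equation}
Divide \eqref{eq:step} by $\norm{\nabla\cL(\theta_s)}$ and use \eqref{eq:KL}. Together with $Q_{s+1}\le Q_s+\eta\norm{\nabla\cL(\theta_s)}$, this gives
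\[
\frac{Q_{s+1}}{Q_s}\le1+\frac{8(\cE_s-\cE_{s+1})}{\Psi(\cE_s)}
\le\Big(1+\frac{\cE_s-\cE_{s+1}}{\Psi(\cE_s)}\Big)^8
\le\exp\Big(8\int_{\cE_{s+1}}^{\cE_s}\frac{dE}{\Psi(E)}\Big).
\]
The last step uses the first property in \eqref{eq:Psi}. Multiplying over $s\le t$ and using the second property,
\[
Q_{t+1}\le Q_0\big(e^2K^4/\tau^3\big)^8\le Q_0(2K/\tau)^{32}\le R .
\]
This closes the induction.

For every $t<T$, Lemmas~\ref{lem:descent} and~\ref{lem:PL} now give $\cE_{t+1}\le q\cE_t$. Here $0<q<1$, because $\eta\le1/2$ and $R\ge1$.

If the inputs are linearly independent, then $\cE=\cL$ and $\varepsilon_*=0$. If $T$ is finite, the loss and its gradient vanish at $\theta_T$, so GD stays there. This proves (a).

In general, $\cE_0\le1$, and so $\min_{s\le t}\cE_s\le q^t+2\varepsilon_*$. Every $\theta$ with $\norm v\le R$ has $\cE(\theta)\ge-\varepsilon_*$. This follows from \eqref{eq:EE} if $\cL(\theta)\le1$, and from $\cL_{\lin}\le1$ otherwise. Hence $\cL^*\ge\cL_{\lin}-\varepsilon_*$, which proves (b). \qed

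\subsection{Initializations with and without a margin}\label{app:init}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Let $u=X^\top y/n$. Since $\lambda_+\le1$, we have $\lambda_-Y^2\le\norm u^2\le1$. Set all rows of $W^{(1)}$ to $u/(\sqrt m\norm u)$, and all other rows to $\one/\sqrt m$. Choose a unit vector $v_0$ with $\one^\top v_0=\sqrt m\norm u$. Then $Q(\theta_0)=1$, $\omega(\theta_0)=1/\sqrt m$, and $\nabla_xf(\theta_0;0)=A_1^\top\cdots A_L^\top v_0=u$.

Take $\tau=\lambda_-/2$ and $R=(2K/\tau)^{32}$. Since $K\le\lambda_-^{-1/2}$ and $\varepsilon\le R\sqrt{2\gamma L/m}$, condition \eqref{eq:width} holds for $m\ge CL$ with $C$ as stated. Next,
\[
\norm y_n^2-\norm{Xu-y}_n^2=2\norm u^2-\norm{Xu}_n^2\ge\norm u^2\ge2\tau Y^2 .
\]
By \eqref{eq:nearlin}, $\cL(\theta_0)\le\norm{Xu-y}_n^2+2\varepsilon$, and \eqref{eq:width} gives $2\varepsilon\le\tau Y^2$. Thus $\theta_0$ has margin $\tau$.

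Finally, $\Lambda\le\sqrt m$ by \eqref{eq:width}, so $B(R,1/\sqrt m,1)=\cO(R^2+R(1+\beta)\sqrt m)$. Apply Theorem~\ref{th:gd} with $\eta=1/B(R,1/\sqrt m,1)$, enlarging $C$ if necessary.
\end{proof}

For Remark~\ref{rem:margin}, let $L\ge3$. Take all rows of $W^{(1)}$ equal, all rows of $W^{(2)}$ orthogonal to $\one$, all later rows equal to $\one$, and $v\perp\one$. Then, for every input, $\alpha_l=0$ for $l\ge2$ and $g_l=0$ for $l\le L-1$. By \eqref{eq:rowgrad} and $\nabla_vf=\alpha_L$, both $f$ and $\nabla_\theta f$ vanish identically.

\section{Comparison with the previous guarantees}\label{app:table}

In the table, $R$, $\omega$ and $\beta$ are fixed positive constants. The notation $\Theta$ refers to the worst case.

\begin{center}
\begin{tabular}{lll}
\toprule
&\citet{CCKB24}&This paper\\
\midrule
Hessian, $\phi(0)=0$&$\cO(L^3/\sqrt m)$&$\Theta\big((1+L/m)/\sqrt m\big)$\\
Hessian, $\phi=\tanh$&$\cO(L^3/\sqrt m)$&$\Theta\big((1+\sqrt L/m)/\sqrt m\big)$\\
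Hessian, fixed $\phi(0)\ne0$, $L\ge2$&$\cO(L^5)$&$\Theta\big(L^2(1+L/\sqrt m)\big)$\\
Hidden-weight gradient, $\phi(0)=0$&$\cO(\sqrt{L/m})$&$\cO(1/\sqrt m)$\\
\midrule
Training hypotheses, $\phi(0)=0$&RSC and bounded $v_t$ at each step&initial margin and width \eqref{eq:width}\\
Training conclusion&one-step reduction&linear rate (Theorem~\ref{th:gd})\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
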